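\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\g}[1]{|G_{#1}|}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\End}{End}

\title[Groups that Violate no Linear Rank Inequality]{On Finite Groups that Violate no Linear Rank Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Linear rank inequalities can be read as inequalities between indices of subgroups of a finite group. We prove that every nonsolvable finite group violates the first Dougherty--Freiling--Zeger inequality, which involves five subgroups. A finite group that violates no linear rank inequality, in any number of subgroups, has Fitting length at most three, and this bound is attained. Finally, no algorithm decides whether a given finite group violates some linear rank inequality, the number of subgroups being unrestricted. This is so even for metabelian groups of order $p^2q^m$, where the primes $p,q$ and the exponent $m$ vary.
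\end{abstract}
\maketitle

%
%
\section{Introduction}

Given discrete random variables $X_1,\ldots,X_n$ and a nonempty set $\Ac\subseteq\{1,\ldots,n\}$, let $H(X_\Ac)$ be the joint Shannon entropy of the variables indexed by $\Ac$. Subgroups $G_1,\ldots,G_n$ of a finite group $G$ supply such variables: draw $g\in G$ uniformly and put $X_i=gG_i$. Then
\[
H(X_\Ac)=\log[G:G_\Ac],\qquad G_\Ac=\bigcap_{i\in\Ac}G_i .
\]
By a theorem of Chan and Yeung \cite{CY}, a linear inequality that holds for these entropies holds for all entropies.

A {\em linear rank inequality} is an inequality $\sum_\Ac c_\Ac\dim\big(\sum_{i\in\Ac}U_i\big)\geq0$ that holds for all subspaces $U_1,\ldots,U_n$ of all finite-dimensional vector spaces, over all fields. Passing to annihilators, we may write it as $\sum_\Ac c_\Ac\codim U_\Ac\geq 0$, where $U_\Ac=\bigcap_{i\in\Ac}U_i$. A finite group $G$ {\em violates} the inequality if
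\[
\sum_\Ac c_\Ac\log[G:G_\Ac]<0
\]
for some subgroups $G_1,\ldots,G_n$. We call $G$ a {\em violator} if it violates some linear rank inequality, for some $n$, and a {\em non-violator} otherwise. Violators are thus the groups that give entropy vectors outside the closed cone generated by linear codes.

For $n=4$, all linear rank inequalities follow from the Shannon inequalities and the Ingleton inequality \cite{Ingleton,HRSV}. The smallest group that violates the latter is $S_5$, and every $PGL_2(q)$ with $q\geq5$ violates it \cite{MH,MTH}. There are also solvable examples \cite{BN}, and even supersolvable ones \cite{Craven}. On the other hand, the Ingleton inequality holds in $p$-groups of class less than $p$ \cite{Paajanen} and in metacyclic groups \cite{Craven}.

For $n=5$, Dougherty, Freiling and Zeger \cite{DFZ} found that 24 further inequalities are needed. The first is
\[
I(X_1;X_2)\leq I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4|X_5)+I(X_1;X_5),
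\]
whose group form is
\begin{equation}\label{eq:dfz}
\g{12}\g{13}\g{23}\g{14}\g{24}\g{35}\g{45}\leq \g2\g3\g4\g{15}\g{123}\g{124}\g{345}.
\end{equation}
Markin, Thomas and Oggier \cite{MTO} studied the first ten of the 24, with the aim of characterizing the groups that give no violation. They proved that the ten hold in groups of order $pq$, obtained partial results for order $p^2q$, and showed that $S_4$ violates (\ref{eq:dfz}).

The works above exhibit violators, or give conditions under which particular inequalities hold. Here we ask what the absence of violations forces on an arbitrary finite group, and whether the non-violators can be characterized effectively.

In Section \ref{sec:models}, we attach to each non-violator a copy of its subgroup intersections inside an abelian group, and collect the tools used later.

In Section \ref{sec:nonsolv}, we prove that every nonsolvable finite group violates (\ref{eq:dfz}), by a factor of at least $9/8$ (Theorem \ref{thm:solv}). No linear rank inequality in four subgroups detects nonsolvability, because $A_5$, being smaller than $S_5$, satisfies the Ingleton inequality. The proof relies on Thompson's list of minimal simple groups. As in \cite{MTH,BN}, most of the subgroups are stabilizers of small sets of points.

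In Section \ref{sec:solv}, we prove that the derived subgroup of a non-violator is metanilpotent. So a non-violator has Fitting length at most three, and this is best possible (Theorem \ref{thm:fit} and Example \ref{ex:sharp}). The proof plays two characteristics against each other, an idea familiar from the Fano and non-Fano networks of \cite{DFZ05}.

In Section \ref{sec:undec}, we prove that no algorithm recognizes non-violators, even among groups of order $p^2q^m$ that are subgroups of a direct power of the nonabelian group of order $pq$ (Theorem \ref{thm:undec}). Here $p$, $q$ and $m$ vary with the input. The closest earlier result is the theorem of K\"uhne and Yashfe \cite{KY} that almost multilinear representability of matroids is undecidable. From them we borrow the use of von Staudt constructions, of Kharlampovich's group and of ultraproducts, and the idea of scrambling a presentation to remove unwanted coincidences. The new difficulty is that the configuration cannot be chosen freely. It consists of {\em all} the subgroups of a finite group, and every intersection among them has to be accounted for.

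%
%
\section{Group Inequalities and Their Models}
\label{sec:models}

The entropy vectors of a non-violator are only limits of combinations of rank vectors. The following notion lets us argue exactly.

\begin{defn}
A {\em model} of a finite group $G$ consists of an abelian group $L(G)$, a subgroup $L(X)\leq L(G)$ for each $X\leq G$, and a real function $d$ on the lattice generated by the $L(X)$, such that
\begin{itemize}
\item $d$ is strictly increasing and $d(Y+Z)+d(Y\cap Z)=d(Y)+d(Z)$;
\item $L(1)=0$, $L(X\cap X')=L(X)\cap L(X')$ and $d(L(X))=\log|X|$.
\end{itemize}
\end{defn}

Comparing values of $d$ shows that
\begin{equation}\label{eq:sum}
L(XX')=L(X)+L(X')\quad\text{whenever $XX'$ is a subgroup.}
\end{equation}
A section $X/N$ of $G$, that is, a quotient of a subgroup, inherits the model $Y/N\mapsto L(Y)/L(N)$.

\begin{lem}\label{lem:model}
Every non-violator has a model.
\end{lem}
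\begin{proof}
Let $G_1,\ldots,G_n$ be all the subgroups of $G$. By convex separation, the vector $(\log[G:G_\Ac])_\Ac$ lies in the closed convex cone generated by the vectors $(\codim U_\Ac)_\Ac$. Each of the latter occurs over a finite field (see \cite{Rado} or \cite[\S1]{DFZ}). Take direct sums with suitable multiplicities, and factor out the intersection of all $n$ subgroups. This gives finite abelian groups $M_j$, subgroups $M_j(X)$ for $X\leq G$, and numbers $\tau_j>0$, such that
\[
\tau_j^{-1}\log|M_j|\to\log|G|,\qquad
\tau_j^{-1}\log\Big|\bigcap_{i\in\Ac}M_j(G_i)\Big|\to\log|G_\Ac|\quad\text{for all }\Ac.
\]

The sequences $Y=(Y_j)$ of finite abelian groups with $\log|Y_j|=O(\tau_j)$ form an essentially small abelian category. Let $d(Y)$ be the limit of $\tau_j^{-1}\log|Y_j|$ along a fixed nonprincipal ultrafilter. This function is additive on short exact sequences, so the objects with $d=0$ form a Serre subcategory. On the quotient category, $d$ is additive and vanishes only on zero objects. There $M(1)=0$ and $M(G)=M$. Moreover the subobjects $M(X\cap X')$ and $M(X)\cap M(X')$ coincide, since each has the same value of $d$ as their intersection.

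Finally, a small abelian category has an exact faithful functor to abelian groups \cite{Freyd}. Such a functor is injective on the subobjects of $M$, and preserves their sums and intersections. Let $L(X)$ be the image of $M(X)$.
\end{proof}

Most of our groups have the form $G=V\rtimes K$, where $V$ is a finite vector space over a prime field and $K\leq GL(V)$. We view $G$ as a group of affine maps of $V$. For $B\leq K$ and $v\in V$, let
\[
B^v=\{x\mapsto b(x-v)+v : b\in B\}.
\]
In a model of $G$ we have $L(G)=L(V)\oplus L(K)=L(V)\oplus L(K^v)$. Hence $L(K^v)$ is the graph of a homomorphism
\[
f_v:L(K)\to L(V),\qquad f_0=0.
\]

\begin{lem}\label{lem:fv}
Let $B\leq K$, let $U$ be a $B$-invariant subspace of $V$, and let $v,w\in V$. Let $C$ be the stabilizer in $B$ of the coset $v-w+U$. Then
\[
\{\xi\in L(B): f_v(\xi)-f_w(\xi)\in L(U)\}=L(C).
\]
\end{lem}
\begin{proof}
Since $B^v=K^v\cap VB$, the group $L(B^v)$ is the graph of $f_v$ over $L(B)$. The same holds for $B^w$ and $C^v$. Now $B^v\cap UB^w=C^v$, so $L(B^v)\cap(L(U)+L(B^w))=L(C^v)$. Project this equality to $L(K)$.
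\end{proof}

Some subgroups determine the characteristic of their part of a model.

\begin{lem}\label{lem:char}
Let $\ell$ be a prime, and suppose that $G$ has a model.
\begin{enumerate}
\item[(a)] If $G$ is an elementary abelian $\ell$-group of rank at least $3$, then $\ell L(G)=0$.
\item[(b)] If $G=\FF_\ell^2\rtimes C$, where $C$ consists of scalars, then $\ell L(C)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a), by (\ref{eq:sum}) it suffices to treat $L(\langle e\rangle)$ for each nonzero $e\in G$. Choose a plane $W$ not containing $e$, and put $C_w=\langle e+w\rangle$ for $w\in W$. In (b), put $W=\FF_\ell^2$ and $C_w=C^w$.

In both cases the $C_w$ are complements to $W$ in $WC_0$. So $L(C_w)$ is the graph of a homomorphism $g_w:L(C_0)\to L(W)$, with $g_0=0$. For $w\neq w'$ we have $C_w\cap C_{w'}=1$, and the products $\langle w-w'\rangle C_w$ and $\langle w-w'\rangle C_{w'}$ are the same subgroup. Thus $g_w-g_{w'}$ is injective, with image in $L(\langle w-w'\rangle)$.

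If $w,w'$ are independent, it follows that $g_{w+w'}-g_w-g_{w'}$ has image in $L(\langle w'\rangle)\cap L(\langle w\rangle)=0$. If $w,w'$ lie in a one-dimensional subspace, choose $u$ outside it. Then
\[
g_{w+w'}+g_u=g_{w+w'+u}=g_w+g_{w'+u}=g_w+g_{w'}+g_u .
\]
So $w\mapsto g_w$ is additive, and $\ell g_w=0$. As $g_w$ is injective for $w\neq0$, we get $\ell L(C_0)=0$.
\end{proof}

To show that a group is a non-violator, we shall imitate its subgroups by subspaces. Tensor products are taken over $\FF_q$.

\begin{lem}\label{lem:imitate}
Let $G=V\rtimes K$, where $V$ is an $\FF_q$-space and the prime $q$ does not divide $|K|$. Let $P,M$ be finite-dimensional spaces over a field $k$ of characteristic $q$.
\begin{enumerate}
\item[(a)] Every subgroup of $G$ has the form $UB^v$, with $B\leq K$, $v\in V$ and $U$ a $B$-invariant subspace.
\item[(b)] If $G_i=U_iB_i^{v_i}$, then $\log[G:G_\Ac]=\log q\cdot\codim U_\Ac+\log[K:B_*]$, where
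\[
B_*=\Big\{b\in B_\Ac:\ \bigcap_{i\in\Ac}\big((1-b)v_i+U_i\big)\neq\emptyset\Big\}.
\]
\item[(c)] Given subspaces $P_i\subseteq P$ and $k$-linear maps $\phi_i:P\to V\otimes M$, let
\[
Y_i=\{(\phi_i(\xi)+u,\ \xi):\xi\in P_i,\ u\in U_i\otimes M\}\subseteq (V\otimes M)\oplus P .
\]
Then $\codim Y_\Ac=\dim M\cdot\codim U_\Ac+\codim P_*$, where
\[
P_*=\Big\{\xi\in P_\Ac:\ \bigcap_{i\in\Ac}\big(\phi_i(\xi)+U_i\otimes M\big)\neq\emptyset\Big\}.
\]
\item[(d)] For any vectors $v_i$ and subspaces $U_i$ of $V$, and any nonzero $\mu\in M$, the cosets $v_i\otimes \mu+U_i\otimes M$ have a common point if and only if the cosets $v_i+U_i$ do.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Given $X\leq G$, let $U=X\cap V$, and let $B$ be the image of $X$ in $K$. The group $X/U$ acts affinely on $V/U$ and has order prime to $q$. By averaging, it fixes a point $v+U$. So $X\leq UB^v$, and the orders agree.

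(b) The elements of $G_i$ with linear part $b\in B_i$ are the maps $x\mapsto bx+u$ with $u\in(1-b)v_i+U_i$. Hence the projection $G_\Ac\to K$ has kernel $U_\Ac$ and image $B_*$.

(c) The projection $Y_\Ac\to P$ has kernel $U_\Ac\otimes M$ and image $P_*$.

(d) In one direction, tensor a common point with $\mu$. In the other, apply an $\FF_q$-linear map $M\to\FF_q$ that sends $\mu$ to $1$.
\end{proof}

%
%
\section{Nonsolvable Groups}
\label{sec:nonsolv}

Write $R$ for the left side of (\ref{eq:dfz}) divided by the right side. Both sides have seven factors, and neither involves $|G|$. So, by taking preimages, every value of $R$ attained in a section of $G$ is attained in $G$. The value $R=4/3$ is attained in $S_4$ \cite[\S5.1]{MTO}. In this section $q$ is a prime power, and $\Stab$ denotes a setwise stabilizer in $G$.

\begin{lem}\label{lem:two}
Let $G$ act on a set with two distinct points $0$ and $\infty$. Let $Q$ be a subgroup that fixes $0$ and meets $\Stab\{\infty\}$ trivially. Let $G_3,G_4$ be subgroups of order $u(u+1)$, each doubly transitive on an orbit of size $u+1$ that contains $0$ and $\infty$. Suppose that the stabilizers of $0$ in $G_3$ and in $G_4$ lie in $Q$ and have trivial intersection. Then $G$ attains $R=2u^2/(u+1)^2$.
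\end{lem}
\begin{proof}
Take $G_1=\Stab\{\infty\}$, $G_2=\Stab\{0,\infty\}$ and $G_5=Q$. The actions of $G_3$ and $G_4$ are sharply doubly transitive. Hence
\[
\g{13}=\g{14}=\g{35}=\g{45}=u,\qquad \g{23}=\g{24}=2,\qquad \g2=2\g{12},
\]
while $G_{15}$, $G_{123}$, $G_{124}$ and $G_{345}$ are trivial. So $R=4u^4/\big(2u^2(u+1)^2\big)$.
\end{proof}

\begin{prop}\label{prop:sz}
The Suzuki group $Sz(q)$, $q=2^{2j+1}\geq8$, attains $R=32/25$.
\end{prop}
\begin{proof}
We use the following facts from \cite{Suzuki}. The group acts doubly transitively on $q^2+1$ points. The stabilizer of a point $0$ is a Frobenius group $Q\rtimes T$, where $Q$ has order $q^2$ and is regular on the other points, and $T$, of order $q-1$, fixes a second point $\infty$. The subgroup $Sz(2)\cong C_5\rtimes C_4$ is doubly transitive on the five points defined over $\FF_2$, among which we choose $0$ and $\infty$.

Take $G_3=Sz(2)$ and $G_4=tG_3t^{-1}$ with $1\neq t\in T$. Their stabilizers of $0$ are cyclic of order $4$, so they lie in $Q$. These two cyclic groups have different involutions, because $t$ centralizes no nontrivial element of $Q$. Lemma \ref{lem:two} applies with $u=4$.
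\end{proof}

\begin{prop}\label{prop:psl}
For every $q\geq4$, the group $G=PSL_2(q)$ attains $R=9/8$ or $R=4/3$.
\end{prop}
\begin{proof}
Since $PSL_2(5)\cong PSL_2(4)$ and $PSL_2(7)$ contains $S_4$, we may assume that $q\neq5,7$. The group $G$ consists of the fractional linear maps of $\FF_q\cup\{\infty\}$ whose determinant is a square.

{\bf Case 1: $q$ is a power of $3$.}
Let $Q$ consist of the maps $x\mapsto x/(cx+1)$, $c\in\FF_q$. Let $G_3=PSL_2(3)$, and let $G_4$ be its conjugate under $x\mapsto\lambda x$, where $\lambda\notin\FF_3$. Their stabilizers of $0$ are the subgroups of $Q$ given by $c\in\FF_3$ and by $c\in\lambda^{-1}\FF_3$. Lemma \ref{lem:two} with $u=3$ gives $R=9/8$.

{\bf Case 2: $q$ is even, or $q\equiv1\pmod4$.}
Here $-1$ is a square. Choose $\lambda$ such that $\lambda$ and $\lambda-1$ are nonzero squares. For even $q$, any $\lambda\neq0,1$ will do. For odd $q\geq9$, take $\lambda=(y+y^{-1})^2/4$ with $y\neq0$ and $y^4\neq1$. The involutions
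\[
x\mapsto\frac{\lambda}{x},\qquad x\mapsto\frac{x-\lambda}{x-1}
\]
lie in $G$. They generate a group $G_5$ of order $4$ that is regular on $\{\infty,0,1,\lambda\}$. Take
\[
G_1=\Stab\{\infty\},\quad G_2=\Stab\{\infty,0,1\},\quad G_3=\Stab\{\infty,0\},\quad G_4=\Stab\{\infty,1\}.
\]
Then $G_2\cong S_3$, $\g3=2\g{13}$ and $\g4=2\g{14}$. The groups $G_{12}$, $G_{23}$, $G_{24}$, $G_{35}$, $G_{45}$ have order $2$, and $G_{15}$, $G_{123}$, $G_{124}$, $G_{345}$ are trivial. So $R=32/24=4/3$.

{\bf Case 3: $q\equiv3\pmod4$, $3\nmid q$ and $q\geq11$.}
Point stabilizers now have odd order, so involutions have no fixed points. The involutions of $G$ are the maps
\[
s(y,\delta):x\mapsto y-\frac{\delta}{x-y}\qquad(y\in\FF_q,\ \delta\text{ a nonzero square}),
\]
and $s(y,\delta)$ exchanges $\infty$ and $y$. As $G$ has dihedral subgroups of orders $q-1$ and $q+1$, it has a subgroup $G_2\cong S_3$. After conjugation, no nontrivial element of $G_2$ fixes $\infty$. After a further conjugation by an affine map, the involutions of $G_2$ are
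\[
s_1=s(0,1),\qquad s_3=s(y_3,\delta_3),\qquad s_4=s(y_4,\delta_4),
\]
with $0,y_3,y_4$ distinct. Moreover $y_3y_4\neq-1$, since otherwise the involution $s_4s_1s_3$ would fix $\infty$.

For $\mu\in\FF_q$ put $D_\mu(y)=1+\mu y-y^2$. As functions of $\mu$, both $D_\mu(y_3)$ and $D_\mu(y_4)$ have degree one. Their zeros $y_i-y_i^{-1}$ are distinct, because $y_3\neq y_4$ and $y_3y_4\neq-1$. With $\chi$ the quadratic character, it follows that
\[
\sum_{\mu}\big(1+\chi(D_\mu(y_3))\big)\big(1+\chi(D_\mu(y_4))\big)=q-\chi(y_3y_4)\geq q-1.
\]
The two zeros contribute at most $4$ to this sum. So $D_\mu(y_3)$ and $D_\mu(y_4)$ are both nonzero squares for at least $(q-5)/4>1$ values of $\mu$. Fix such a value with $D_\mu(y_3)\neq\delta_3$.

As $-1$ is not a square, $\mu^2+4\neq0$, and $D_\mu$ has two distinct roots in $\FF_{q^2}$. Let $G_1$ be the stabilizer of this pair of roots, and take
\[
G_3=\Stab\{\infty,y_3\},\qquad G_4=\Stab\{\infty,y_4\},\qquad G_5=\Stab\{\infty\}.
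\]
An element of $G_{15}$ has odd order, so it fixes both roots as well as $\infty$. Thus $G_{15}=1$.

The map $s(y,D_\mu(y))$ exchanges $x$ and $x'$ when $xx'-y(x+x')+1+\mu y=0$. The two roots satisfy this equation, since their sum is $\mu$ and their product is $-1$. Hence $G_1$ contains $s(y,D_\mu(y))$ for $y=0,y_3,y_4$. In particular $s_1\in G_1$. But $s_3\notin G_1$, because $G_1$ has only one element sending $\infty$ to $y_3$.

Consequently $G_{12}$, $G_{13}$, $G_{14}$, $G_{23}$, $G_{24}$ have order $2$, and $G_{123}$, $G_{124}$, $G_{345}$ are trivial. Finally $\g3=2\g{35}$ and $\g4=2\g{45}$. So $R=32/24=4/3$.
\end{proof}

\begin{thm}\label{thm:solv}
Every nonsolvable finite group has five subgroups for which the left side of (\ref{eq:dfz}) is at least $9/8$ times the right side. In particular, a finite group that does not violate (\ref{eq:dfz}) is solvable.
\end{thm}
\begin{proof}
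A nonsolvable section of least order is a simple group whose proper subgroups are all solvable. By Thompson \cite{Thompson}, it is $PSL_2(q)$ for some $q\geq4$, or $Sz(q)$ for some $q\geq8$, or $PSL_3(3)$. The first two families are covered by Propositions \ref{prop:sz} and \ref{prop:psl}. In $PSL_3(3)=SL_3(3)$, the monomial matrices form a copy of $S_4$.
\end{proof}

%
%
\section{Solvable Groups}
\label{sec:solv}

We now allow all linear rank inequalities. Recall that the Fitting length of a solvable group is the least length of a normal series with nilpotent factors, and that {\em metanilpotent} means Fitting length at most two. From here on $q$ is a prime.

\begin{prop}\label{prop:clash}
Let $W$ be an $\FF_\ell$-space, $\ell$ prime, and let $J\leq GL(W)$ be irreducible, solvable and nonabelian. If $W\rtimes J$ has a model with $qL(W\rtimes J)=0$, then $q=\ell$.
\end{prop}
\begin{proof}
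We have $\dim W\geq2$. If $\dim W\geq3$, or if $\dim W=2$ and $J$ contains a nontrivial scalar, then Lemma \ref{lem:char} gives a nonzero subgroup of the model killed by $\ell$, and we are done. So let $\dim W=2$, and suppose that $J$ has no nontrivial scalars.

A minimal normal subgroup of $J$ is elementary abelian, and by irreducibility its order is prime to $\ell$. Over $\overline{\FF}_\ell$ it is diagonalizable, with exactly two common eigenlines, and $J$ permutes these lines. In a corresponding basis, the diagonal elements of $J$ form a subgroup of index $2$ and of some order $m\geq3$, as $J$ is nonabelian.

The other elements $s_1,\ldots,s_m$ are antidiagonal. Their squares are scalar, hence trivial. So each $s_i$ has determinant $-1$, and its fixed space is a line $D_i\subset W$. These lines are distinct. Indeed, if $D_i=D_j$, then the diagonal matrix $s_is_j$ has determinant $1$ and an eigenvalue $1$, so $s_i=s_j$.

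Since $m\log2>\log 2m=d(L(J))$, the sum of the groups $L(\langle s_i\rangle)$ is not direct. Choose $\xi_i\in L(\langle s_i\rangle)$ with $\sum\xi_i=0$ and, say, $\xi_1\neq0$. Define functions $\varphi_i:W\to L(W)$ by $\varphi_i(v)=f_v(\xi_i)$. Then $\sum\varphi_i=0$. Fix $u\notin D_1$. By Lemma \ref{lem:fv} with $U=0$, each $\varphi_i$ is constant on the cosets of $D_i$, and $\varphi_1(u)\neq\varphi_1(0)$.

We finish with a classical differencing argument. Put $\Delta_w\varphi(v)=\varphi(v+w)-\varphi(v)$, and choose $u_i\in D_i\cap(u+D_1)$ for $i\geq2$. Applying $\Delta_{u_2}\cdots\Delta_{u_m}$ to $\sum\varphi_i=0$ gives $\Delta_u^{m-1}\varphi_1=0$. Also $(1+\Delta_u)^\ell=1$. If $q\neq\ell$, then the greatest common divisor of $x^{m-1}$ and $(1+x)^\ell-1$ in $\FF_q[x]$ is $x$. Hence $\Delta_u\varphi_1=0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:fit}
If a finite group $G$ violates no linear rank inequality, in any number of subgroups, then its derived subgroup $G'$ is metanilpotent. In particular, $G$ is solvable of Fitting length at most three.
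\end{thm}
\begin{proof}
We use Gasch\"utz's description of the Fitting subgroup $F(X)$ of a finite solvable group $X$ \cite[Chapter A, \S\S10, 15]{DH}. The group $F(X)/\Phi(X)$ is a direct product of complemented minimal normal subgroups $W$ of $X/\Phi(X)$. The centralizers $C_X(W)$ intersect in $F(X)$, and each $W\rtimes X/C_X(W)$ is isomorphic to a quotient of $X$.

By Theorem \ref{thm:solv}, $G$ is solvable. It has no section $S_4$, and it has a model by Lemma \ref{lem:model}. By the description above, $G/F(G)$ embeds in a product of irreducible groups $K\leq GL(V)$, where each $V$ is a space over some prime field $\FF_q$ and $V\rtimes K$ is a quotient of $G$. It suffices to show that each $K'$ is nilpotent.

If $\dim V=1$, then $K$ is abelian. Let $\dim V=2$. By Dickson's list \cite[II.8.27]{Huppert}, every solvable subgroup of $PGL_2(q)\leq PSL_2(q^2)$ other than $S_4$ is metabelian. So $K''$ consists of scalars, and $K'$ is nilpotent.

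Let $\dim V\geq3$, and take a model of $V\rtimes K$. Lemma \ref{lem:char} gives $qL(V)=0$. By Lemma \ref{lem:fv}, the kernel of $f_v$ is $L(C_K(v))$. These kernels have zero intersection, so $qL(K)=0$. Now apply Gasch\"utz's description to $K$. Since $K$ is irreducible in characteristic $q$, the order of $F(K)$ is prime to $q$. Thus each $W$ is an $\ell$-group with $\ell\neq q$, while the quotient $W\rtimes K/C_K(W)$ of $K$ has a model killed by $q$. By Proposition \ref{prop:clash}, each $K/C_K(W)$ is abelian. Hence $K'\leq F(K)$.
\end{proof}

\begin{exmp}\label{ex:sharp}
The bound is attained. Let $V=\FF_{13}^2$, and let $K\cong C_3\rtimes C_4$ be the subgroup of $SL_2(13)$ generated by
$\left(\begin{smallmatrix}3&0\\0&9\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
The group $G=V\rtimes K$ has Fitting length three, since $F(G)=V$ and $K$ is metabelian but not nilpotent. We show that $G$ is a non-violator.

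The subgroups of $K$ are $1$, $C_2$, $C_3$, $C_6$, three copies of $C_4$, and $K$. We assign to each of them a space $P(B)$ over $k=\FF_{13}$ in three ways, each with a weight.
\begin{itemize}
\item Weight $\log2$: $P(B)=k$ if $C_2\leq B$, and $P(B)=0$ otherwise.
\item Weight $\log(3/2)$: $P(B)=k$ if $C_3\leq B$, and $P(B)=0$ otherwise.
\item Weight $\log2$: $P(B)$ is $0$, one of four distinct lines in $k^2$, or $k^2$, according as the image of $B$ in $K/C_2\cong S_3$ is trivial, one of the four subgroups of prime order, or $S_3$.
\end{itemize}
Each assignment preserves intersections, and the weighted sum of the three dimensions is $\log|B|$.

Let $G_i=U_iB_i^{v_i}$. For each assignment, use Lemma \ref{lem:imitate} with $P=M=P(K)$, $P_i=P(B_i)$ and $\phi_i(\xi)=v_i\otimes\xi$. For $1\neq b\in B_\Ac$, the map $1-b$ is invertible and preserves each $U_i$, $i\in\Ac$. So $B_*=B_\Ac$ if the cosets $v_i+U_i$, $i\in\Ac$, have a common point, and $B_*=1$ otherwise. By part (d), $P_*=P(B_*)$ in both cases. The weighted sum of the three numbers $\codim Y_\Ac$ is therefore $\log12\cdot\codim U_\Ac+\log[K:B_*]$. Adding $\log(13/12)\cdot\codim U_\Ac$ gives $\log[G:G_\Ac]$. Thus $(\log[G:G_\Ac])_\Ac$ is a nonnegative combination of codimension vectors.
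\end{exmp}

%
%
\section{Groups of Order $p^2q^m$}
\label{sec:undec}

We show that Theorem \ref{thm:fit} cannot be completed to an effective characterization. First we attach a group to a set of points in $\FF_p^2$. Roughly, this group is a non-violator when the parallelisms among the points can be reproduced in characteristic $q$, with matrices as coordinates. Then we express ring equations by parallelisms.

\subsection{Groups from Sets of Points.}
Let $p,q$ be primes with $p\mid q-1$, and let $\zeta\in\FF_q^*$ have order $p$. Let $A=\FF_p^2$. Let $S$ be a spanning set of linear forms on $A$, written as row vectors, with $0\in S$ and $|S|\geq4$. Let $V$ be the $\FF_q$-space with basis $e_s$, $s\in S\setminus\{0\}$, and let $a\in A$ act by $e_s\mapsto\zeta^{s(a)}e_s$. Put
\[
G(S,q)=V\rtimes A .
\]
This group has order $p^2q^{|S|-1}$. Its actions on the coordinates embed it in a direct power of $\FF_q\rtimes\langle\zeta\rangle$, the nonabelian group of order $pq$.

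By a {\em line} of $A$ we mean a subgroup of order $p$. We shall consider abelian groups $P$ and $M$, subgroups $P_B\leq P$ indexed by the lines $B$, and homomorphisms $\rho_s:P\to M$ for $s\in S$, such that
\begin{equation}\label{eq:par}
\rho_0=0,\qquad \rho_s=\rho_{s'}\ \text{ on } P_{\ker(s-s')}\quad\text{for all } s\neq s' \text{ in } S.
\end{equation}

\begin{lem}\label{lem:nec}
If $G(S,q)$ is a non-violator, then there are data satisfying (\ref{eq:par}) in which $qM=0$, every $P_B$ is nonzero, $P=P_B\oplus P_{B'}$ for $B\neq B'$, and $\ker\rho_s=P_{\ker s}$ for $s\neq0$.
\end{lem}
\begin{proof}
Take a model. Put $v=\sum e_s$, $P=L(A)$, $P_B=L(B)$ and $M=L(\langle v\rangle)$. Then $qM=0$ by Lemma \ref{lem:char}. For $s\neq0$, let $V_s$ be the hyperplane spanned by the $e_{s'}$ with $s'\neq s$. We have $L(V)=M\oplus L(V_s)$. Let $\rho_s(\xi)$ be the component of $f_v(\xi)$ in $M$ for this decomposition. Lemma \ref{lem:fv}, with $U=V_s$ and $w=0$, gives $\ker\rho_s=L(\ker s)$. This also proves (\ref{eq:par}) when $s'=0$.

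Let $s,s'$ be distinct and nonzero, and let $B=\ker(s-s')$. The subspace $\langle v\rangle+(V_s\cap V_{s'})$ consists of the vectors whose coordinates at $s$ and $s'$ agree. It is $B$-invariant and contains $v$. By Lemma \ref{lem:fv}, $f_v$ maps $L(B)$ into $M+L(V_s\cap V_{s'})$. Hence $\rho_s=\rho_{s'}$ on $L(B)$.
\end{proof}

In the converse, approximate data suffice, and they account for all the subgroups.

\begin{lem}\label{lem:suf}
Suppose that for every $\eps>0$ there are a field $k$ of characteristic $q$, an integer $N\geq1$, and $k$-linear data satisfying (\ref{eq:par}) with $P=k^{2N}$ and $M=k^N$, such that $\dim P_B\geq(1-\eps)N$, $P_B\cap P_{B'}=0$ for $B\neq B'$, and $\rho_s$ is surjective for $s\neq0$. Then $G(S,q)$ is a non-violator.
\end{lem}
\begin{proof}
Put $P_A=P$ and $P_{\{0\}}=0$. Then $B\mapsto P_B$ preserves intersections of subgroups of $A$, and $\dim P_B$ differs from $N\dim B$ by at most $\eps N$. Moreover $P_{\ker s}$ is a subspace of codimension at most $\eps N$ in $\ker\rho_s$.

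Let $G_i=U_iB_i^{v_i}$ be subgroups of $G=G(S,q)$, and write $v_i=\sum_s v_{i,s}e_s$. We use Lemma \ref{lem:imitate} with $P_i=P_{B_i}$ and
\[
\phi_i(\xi)=\sum_s v_{i,s}\,e_s\otimes\rho_s(\xi).
\]
Fix $\Ac$. For a linear form $\psi$ on $B_\Ac$, let $V^\psi$ be the span of the $e_s$ such that $s$ restricts to $\psi$. These are the common eigenspaces of $B_\Ac$. So for $i\in\Ac$ we have $U_i=\bigoplus U_i^\psi$ with $U_i^\psi\subseteq V^\psi$. Decompose $v_i=\sum v_i^\psi$ in the same way. Call $s\neq0$ {\em bad} if, for its restriction $\psi$, the cosets $v_i^\psi+U_i^\psi$, $i\in\Ac$, have no common point.

Let $s\neq0$ restrict to $\psi$. For $b\in B_\Ac$, the $\psi$-component of $(1-b)v_i$ is $(1-\zeta^{s(b)})v_i^\psi$. For $\xi\in P_{B_\Ac}$, condition (\ref{eq:par}) shows that $\rho_s(\xi)$ depends on $s$ only through $\psi$. So the $\psi$-component of $\phi_i(\xi)$ is $v_i^\psi\otimes\rho_s(\xi)$. Using Lemma \ref{lem:imitate}(d), we obtain
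\[
B_*=B_\Ac\cap\bigcap_{s\text{ bad}}\ker s,\qquad P_*=P_{B_\Ac}\cap\bigcap_{s\text{ bad}}\ker\rho_s .
\]
Hence $P_*$ contains $P_{B_*}$ with codimension at most $|S|\eps N$. Parts (b) and (c) now give
\[
\log[G:G_\Ac]=\frac{\log p}{N}\codim Y_\Ac+\log\frac qp\cdot\codim U_\Ac+O(\eps),
\]
with a constant that depends only on $p$ and $S$. Both coefficients are positive. Letting $\eps\to0$, we see that the $G_i$ satisfy every linear rank inequality.
\end{proof}

\subsection{Sets of Points from Equations.}
A {\em system} is a finite set of equations $F=0$ in noncommuting unknowns $x_i$. Exactly one $F$ is $x_1-1$. Every other $F$ has the form $x_i$, $x_i+x_j-x_l$ or $x_ix_j-x_l$, with $i,j,l$ distinct. The {\em size} of a system is its number of unknowns and equations. An {\em $\eps$-solution} consists of $N\times N$ matrices at which every $F$ has rank at most $\eps N$.

The usual von Staudt construction will not serve. Over $\FF_p$ it creates extra parallelisms, which can force the unknowns to commute, and Lemma \ref{lem:nec} sees every parallelism. We therefore split each unknown into two generic summands, and place each step of the computation at a generic position.

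{\bf Labels.}
The {\em labels} are $1$ and the symbols $T_i,T_i'$. Substitute $x_i=T_i+T_i'$, and expand each $F$ as a sum of signed monomials in the following order:
\[
\begin{array}{ll}
x_1-1: & T_1,\ -1,\ T_1';\\
x_i: & T_i,\ T_i';\\
x_i+x_j-x_l: & T_i,\ T_j,\ -T_l,\ T_i',\ T_j',\ -T_l';\\
x_ix_j-x_l: & T_iT_j,\ T_i'T_j',\ -T_l,\ T_iT_j',\ T_i'T_j,\ -T_l'.
\end{array}
\]
Denote the partial sums by $0=F_0,F_1,\ldots,F_\nu=F$.

{\bf A graph.}
For each equation, take a new source vertex $o$ and a new sink vertex $z$. For an equation of the last type, also take two middle vertices, reached from $o$ by edges labeled $T_j$ and $T_j'$. Each monomial $\pm T$, with $T$ a label, gives an edge from $o$ to $z$ labeled $T$. Each quadratic monomial $T\tT$ gives an edge labeled $T$ from the middle vertex belonging to $\tT$ to $z$.

Write $e^-$, $e^+$ and $T_e$ for the tail, head and label of an edge $e$. The graph has no directed cycle, edges with the same tail have different labels, and only one edge has label $1$.

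{\bf Marks.}
Take a central indeterminate $r_u$ for each vertex $u$. The {\em marks} of $u$ are
\begin{itemize}
\item $r_u$ and $r_u+1$, if $u$ is a source;
\item $r_u$ and $r_u+\tT$, if $u$ is the middle vertex belonging to $\tT$;
\item $r_u+F_0,\ldots,r_u+F_{\nu-1}$, if $u$ is a sink.
\end{itemize}
We also regard $0$ as the only mark of an extra isolated vertex $u$, for which $r_u=0$. For each edge $e$ put
\[
c_e=r_{e^+}-T_er_{e^-}+
\begin{cases}
0&\text{if $e^+$ is a middle vertex},\\
F_{h-1}&\text{if $e$ belongs to the $h$-th monomial, with sign $+$},\\
F_h&\text{if $e$ belongs to the $h$-th monomial, with sign $-$}.
\end{cases}
\]
The map $a\mapsto T_ea+c_e$ takes the two marks of $e^-$, in the order listed, to the two marks of $e^+$ in the first case. It takes them to $r_z+F_{h-1},\,r_z+F_h$ in the second case, and to $r_z+F_h,\,r_z+F_{h-1}$ in the third. We say that $e$ {\em sends} the marks of $e^-$ to these marks of $e^+$, where $r_z+F_\nu$ counts as the mark $r_z+F_0$.

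{\bf Points and slopes.}
Our points are
\begin{equation}\label{eq:points}
(a,0)\ \ (a\text{ a mark}),\qquad (0,T^{-1})\ \ (T\text{ a label}),\qquad (c_e,1)\ \ (e\text{ an edge}).
\end{equation}
Let $(\alpha,\beta)$ be the difference of two of them. If $\beta=0$, we call the pair {\em horizontal}. Otherwise its {\em slope} is $\sigma=-\beta^{-1}\alpha$, so that the kernel of the row $(\alpha,\beta)$ is the graph of $\sigma$. The slopes are given by the formal expressions
\[
\text{(I) } Ta,\qquad\text{(II) } a-c_e,\qquad\text{(III) } T^*c_e,\ \text{ where } T\neq1,\ T^*=(1-T)^{-1}T .
\]
We declare all the expressions $T\cdot0$ {\em equivalent}. We also declare $T_ea$ equivalent to $a'-c_e$ when $e$ sends $a$ to $a'$. Any other two distinct expressions are {\em inequivalent}. Apart from the class of $T\cdot0$, each class has at most two members.

The next lemma says that there are no other parallelisms, whether or not the unknowns commute.

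\begin{lem}\label{lem:generic}
Let $(x_i)$ be an $\eps$-solution by $N\times N$ matrices over a field $k_0$ of odd characteristic, where $\eps\geq0$. Adjoin to $k_0$ independent indeterminates $t_i$ and $r_u$, and put $T_i=t_i$, $T_i'=x_i-t_i$. Then labels, differences of distinct labels, and differences of inequivalent slopes are invertible. Equivalent slopes differ by a matrix of rank at most $\eps N$.
\end{lem}
\begin{proof}
Equivalent slopes differ by $0$ or by some $\pm F$. This gives the last statement.

A polynomial matrix is invertible over the field of rational functions if, for some weights on the indeterminates, its part of highest weight has nonzero determinant. This applies when the part of highest degree is a nonzero scalar polynomial. It also applies when the matrix has degree at most one in each indeterminate and some monomial has an invertible coefficient: give weight $1$ to the indeterminates in that monomial, and $-1$ to the others.

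By the first criterion, $T+n$ and $T-\tT+n$ are invertible for all labels $T\neq1$ and $\tT\neq T$ and all integers $n$. This settles the labels and their differences. For $T,\tT\neq1$, the matrices $T^*-n$ and $T^*-n-\tT$ are invertible too. Indeed, multiplied on the left by $1-T$, they become $(n+1)T-n$ and $T-(1-T)(n+\tT)$. The former equals $1$ if $n+1=0$ in $k_0$. In all other cases the part of highest degree is a nonzero scalar polynomial.

Next, $F_h-F_{h'}$ is invertible for $0\leq h'<h\leq\nu$, unless $(h',h)=(0,\nu)$. For the first two types of equation, each such difference is $-1$ or has highest part $\pm t_i$. For the third type, the coefficients of $(t_i,t_j,t_l)$ in $F_0,\ldots,F_6$ are
\[
(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,1,-1),\ (0,1,-1),\ (0,0,-1),\ (0,0,0).
\]
For the fourth, the coefficients of $(t_it_j,t_l)$ are
\[
(0,0),\ (1,0),\ (2,0),\ (2,-1),\ (1,-1),\ (0,-1),\ (0,0).
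\]
So the second criterion applies. In particular, distinct marks of one vertex have an invertible difference.

Every slope has degree at most one in the $r_u$. If $a$ is a mark of $u$, the linear parts are
\[
\text{(I) } Tr_u,\qquad\text{(II) } r_u-r_{e^+}+T_er_{e^-},\qquad\text{(III) } T^*r_{e^+}-T^*T_er_{e^-}.
\]
A difference of two slopes is invertible as soon as some indeterminate $r_u$ has an invertible coefficient in it. We go through the pairs of inequivalent slopes. Below, $a$ and $a'$ are marks of $u$ and $u'$, and coefficients are given up to sign.

{\bf Case $Ta$ and $\tT a'$.} If $u\neq u'$, one coefficient is $T$ or $\tT$. If $u=u'$, then $u$ is not the extra vertex. The coefficient of $r_u$ is then $T-\tT$, which is invertible unless $T=\tT$. If $T=\tT$, the difference is $T(a-a')$, which is invertible.

{\bf Case $Ta$ and $a'-c_e$.} If $u'\neq e^+$, the coefficient of $r_{e^+}$ is $1$ or $T+1$, and $2\neq0$ in $k_0$. If $u'=e^+$, the second slope has linear part $T_er_{e^-}$. As in the previous case, some coefficient is invertible unless $u=e^-$ and $T=T_e$. In that event the difference is $(T_ea+c_e)-a'$. Since $e$ does not send $a$ to $a'$, this is, up to sign, a label or one of the invertible matrices $F_h-F_{h'}$.

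{\bf Case $a-c_e$ and $a'-c_{e'}$.} If $e=e'$, the difference is $a-a'$, which the first case covers. If $e\neq e'$, we may assume $T_e\neq1$. The coefficient of $r_{e^-}$ is then $T_e+n$, or $T_e-T_{e'}+n$ with $T_{e'}\neq T_e$, for an integer $n$.

{\bf Case $T^*c_e$ and a slope of type (I) or (II).} The coefficient of $r_{e^+}$ is $T^*-n$ or $T^*-n-\tT$, for an integer $n$ and a label $\tT\neq1$.

{\bf Case $T^*c_e$ and $\tT^*c_{e'}$.} Suppose that the heads differ. As there is no directed cycle, one head is not an end of the other edge, and its coefficient is $T^*$ or $\tT^*$. Suppose that the heads agree. If $T\neq\tT$, the coefficient of $r_{e^+}$ is
\[
T^*-\tT^*=(1-T)^{-1}(T-\tT)(1-\tT)^{-1}.
\]
If $T=\tT$, then $e\neq e'$, and the coefficient of $r_{e^-}$ is $T^*T_e$, or $T^*(T_e-T_{e'})$ with $T_{e'}\neq T_e$.
\end{proof}

Suppose that the system has an exact solution in $\FF_p$, with $p$ odd. Call a choice of values $t_i,r_u\in\FF_p$ {\em admissible} if it makes the labels nonzero and distinct, and makes inequivalent slopes distinct. For a system of size $\kappa$ these are $O(\kappa^4)$ conditions. By Lemma \ref{lem:generic} with $N=1$ and $\eps=0$, each asks that a nonzero polynomial of bounded degree should not vanish. A nonzero polynomial of degree less than $p$ is nonzero at some point over $\FF_p$. Hence there is an absolute constant $C$ such that
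\begin{equation}\label{eq:adm}
\text{an admissible choice exists whenever } p>C\kappa^4 .
\end{equation}
For an admissible choice, the points (\ref{eq:points}) are distinct: compare the labels, the slopes $1\cdot a$ and the slopes $0-c_e$. They form a spanning set $S\subseteq\FF_p^2$ with $0\in S$ and $|S|\geq4$.

\begin{prop}\label{prop:encode}
Let $S$ be obtained in this way, and let $q\equiv1\pmod p$ be prime.
\begin{enumerate}
\item[(a)] If $G(S,q)$ is a non-violator, then the system has a solution in a nonzero ring of characteristic $q$.
\item[(b)] If the system has an $\eps$-solution over $\FF_q$ for every $\eps>0$, then $G(S,q)$ is a non-violator.
\end{enumerate}
\end{prop}
\begin{proof}
The lines of $A$ are the graphs $\{(y,\sigma y)\}$, $\sigma\in\FF_p$, and the line $\{(0,y)\}$, which is the kernel of the difference of a horizontal pair. We write $P_\sigma$ and $P_\infty$ for the corresponding groups $P_B$.

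(a) Take the data of Lemma \ref{lem:nec}. Then $P=P_0\oplus P_\infty$, and $P_\sigma$ is the graph of a homomorphism $g_\sigma:P_0\to P_\infty$, with $g_0=0$. Since distinct graphs are complementary, $g_\sigma-g_{\sigma'}$ is bijective for $\sigma\neq\sigma'$.

Write each $\rho_s$ as a row, consisting of its restrictions to $P_0$ and $P_\infty$. The known kernels, and (\ref{eq:par}) for horizontal pairs, show that
\[
\rho_{(a,0)}=(\alpha_a,0),\qquad\rho_{(0,T^{-1})}=(0,\beta_T),\qquad\rho_{(c_e,1)}=(\gamma_e,\beta_1),
\]
with every $\beta_T$ injective. For the pairs of slopes $Ta$ and $a-c_e$, condition (\ref{eq:par}) reads
\[
\alpha_a=\beta_Tg_{Ta},\qquad\alpha_a-\gamma_e=\beta_1g_{a-c_e}.
\]
In particular $\alpha_a=\beta_1g_a$. For a mark $a\neq0$, the endomorphism $\widehat T=g_{Ta}g_a^{-1}$ of $P_\infty$ satisfies $\beta_T\widehat T=\beta_1$. So it does not depend on $a$, and $\widehat1=1$. The second equation gives $g_{b'-c_e}-g_{b-c_e}=g_{b'}-g_b$ for all marks $b,b'$.

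If $e$ sends $a,a'$ to $b,b'$, then $T_ea=b-c_e$ and $T_ea'=b'-c_e$ in $\FF_p$. Therefore
\[
g_{b'}-g_b=\widehat{T_e}\,(g_{a'}-g_a).
\]
Fix an equation $F=0$, with source $o$ and sink $z$, and let $\theta$ be the bijection $g_{r_o+1}-g_{r_o}$. Apply the last formula along the path from $o$ to $z$ that belongs to the $h$-th monomial. It shows that $g_{r_z+F_h}-g_{r_z+F_{h-1}}$ equals that signed monomial, evaluated at the $\widehat T$, times $\theta$. These differences sum to zero, because $F_\nu=F_0$ in $\FF_p$. Hence the elements $\widehat{T_i}+\widehat{T_i'}$ solve the system in $\End(P_\infty)$. This ring is nonzero, and it has characteristic $q$ because $\beta_1$ embeds $P_\infty$ in $M$.

(b) Take an $\eps$-solution, and evaluate the points (\ref{eq:points}) as in Lemma \ref{lem:generic}, over $k=\FF_q(t,r)$. Each $s\in S$ becomes an $N\times2N$ matrix $\rho_s$. We have $\rho_0=0$, and every other $\rho_s$ has an invertible block.

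Put $P_\infty=0\oplus k^N$. If $\sigma\in\FF_p$ is the value of a slope, then by admissibility it is the value of exactly one class of slopes. In that case let $P_\sigma$ be the intersection of the graphs of the matrices in this class. It has dimension at least $(1-\eps)N$. For each remaining $\sigma$, adjoin a new indeterminate to $k$, and let $P_\sigma$ be the graph of that scalar. Condition (\ref{eq:par}) holds by construction. By Lemma \ref{lem:generic}, these subspaces have pairwise zero intersections. So Lemma \ref{lem:suf} applies.
\end{proof}

\subsection{Undecidability.}
The system must have a solution in $\FF_p$ for the group to exist, and yet pose a hard question in characteristic $q$. We achieve both by multiplying the equations by $p$.

We use two known results. Kharlampovich \cite{Kh} constructed a finitely presented solvable group $\Gamma$ with undecidable word problem. Solvable groups are sofic \cite{Pestov}. So if a word $w$ is nontrivial in $\Gamma$, then for every $\eps>0$ the generators can be assigned permutations of some number $N$ of points, in such a way that each relator moves at most $\eps N$ points and $w$ fixes at most $\eps N$ points.

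\begin{thm}\label{thm:undec}
No algorithm decides, from the multiplication table of a finite group, whether it violates some linear rank inequality, the number of subgroups being unrestricted. The non-violators are not even recursively enumerable. Both statements remain true for the groups of order $p^2q^m$ that embed in a direct power of the nonabelian group of order $pq$, where $m$ and the primes $p,q$ with $p\mid q-1$ vary.
\end{thm}
\begin{proof}
From a word $w$ in the generators of $\Gamma$, we compute a group $G(S,q)$ that is a non-violator exactly when $w\neq1$ in $\Gamma$. This suffices. The trivial words are recursively enumerable, so the nontrivial words are not.

Take an unknown $y_a$ for each generator or inverse generator $a$, and four more unknowns $u_1,u_2,v_1,v_2$. Let $E$ range over the noncommutative polynomials
\[
y_ay_{a^{-1}}-1,\qquad w'(y)-1\ \ (w'\text{ a relator}),\qquad \sum_{j=1}^2u_j\big(w(y)-1\big)v_j-1 .
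\]
For an odd prime $p$, turn the equations $pE=0$ into a system $\Sigma_p$ as follows. Introduce unknowns for $1$ and $0$. Introduce one unknown, with one defining equation, for each intermediate result in the computation of $pE$. Multiply by $p$ through repeated doubling and adding, and copy an unknown by adding $0$ whenever distinct indices are needed. Finally, equate each output to zero. For fixed $w$, the size of $\Sigma_p$ is $O(\log p)$.

In any ring, values of the original unknowns extend uniquely to values that satisfy the defining equations. The left sides of the remaining equations are then the elements $pE$. In particular $\Sigma_p$ has a solution in $\FF_p$. By (\ref{eq:adm}), an admissible choice exists for all large $p$. Find one by exhaustive search, and let $S$ be the resulting set. Then find a prime $q\equiv1\pmod p$, which exists by Dirichlet's theorem, and form $G(S,q)$.

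Suppose that $w=1$ in $\Gamma$. In a ring of characteristic $q$ the integer $p$ is invertible, so a solution of $\Sigma_p$ makes every $E$ vanish. The $y_a$ then define a homomorphism from $\Gamma$ to the group of units. Hence $w(y)=1$, and the last polynomial gives $1=0$. By Proposition \ref{prop:encode}(a), $G(S,q)$ is a violator.

Suppose that $w\neq1$ in $\Gamma$, and let $0<\eps<1$. Take permutations as above, and let the $y_a$ be their matrices over $\FF_q$, with $y_{a^{-1}}=y_a^{-1}$. Each $w'(y)-1$ has rank at most $\eps N$. The rank of $w(y)-1$ is $N$ minus the number of cycles of the permutation $w$, so it is at least $(1-\eps)N/2$. We can thus choose $u_j,v_j$ so that the two matrices $u_j(w(y)-1)v_j$ are diagonal idempotents with disjoint supports and total rank at least $(1-\eps)N$. Now every $pE$ has rank at most $\eps N$, which gives an $\eps$-solution of $\Sigma_p$. By Proposition \ref{prop:encode}(b), $G(S,q)$ is a non-violator.
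\end{proof}

Whether a given group violates a given inequality with integer coefficients is a finite check. So, in contrast with Theorem \ref{thm:solv}, we have the following.

\begin{cor}
For every finite list of linear rank inequalities with integer coefficients, there is a finite metabelian group that violates none of them but violates some other linear rank inequality.
\end{cor}
\begin{proof}
Otherwise the list would decide which of the metabelian groups $G(S,q)$ are violators.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} N. Boston and T.-T. Nan, \emph{Large violations of the Ingleton inequality}, 50th Annual Allerton Conference on Communication, Control, and Computing, 2012.

\bibitem{CY} T. H. Chan and R. W. Yeung, \emph{On a relation between information inequalities and group theory}, IEEE Trans. Inform. Theory 48 (2002), 1992--1995.

\bibitem{Craven} D. A. Craven, \emph{The Ingleton inequality holds for metacyclic groups and fails for supersoluble groups}, arXiv:2505.22565.

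\bibitem{DH} K. Doerk and T. Hawkes, \emph{Finite Soluble Groups}, de Gruyter, 1992.

\bibitem{DFZ05} R. Dougherty, C. Freiling and K. Zeger, \emph{Insufficiency of linear coding in network information flow}, IEEE Trans. Inform. Theory 51 (2005), 2745--2759.

\bibitem{DFZ} R. Dougherty, C. Freiling and K. Zeger, \emph{Linear rank inequalities on five or more variables}, arXiv:0910.0284.

\bibitem{Freyd} P. Freyd, \emph{Abelian Categories}, Harper and Row, 1964.

\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, \emph{Inequalities for Shannon entropy and Kolmogorov complexity}, J. Comput. System Sci. 60 (2000), 442--464.

\bibitem{Huppert} B. Huppert, \emph{Endliche Gruppen I}, Springer, 1967.

\bibitem{Ingleton} A. W. Ingleton, \emph{Representation of matroids}, in Combinatorial Mathematics and its Applications, Academic Press, 1971, 149--167.

\bibitem{Kh} O. G. Kharlampovich, \emph{A finitely presented solvable group with unsolvable word problem}, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981), 852--873.

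\bibitem{KY} L. K\"uhne and G. Yashfe, \emph{On entropic and almost multilinear representability of matroids}, arXiv:2206.03465.

\bibitem{MH} W. Mao and B. Hassibi, \emph{Violating the Ingleton inequality with finite groups}, arXiv:0910.1335.

\bibitem{MTH} W. Mao, M. Thill and B. Hassibi, \emph{On the Ingleton-violations in finite groups}, arXiv:1202.5599.

\bibitem{MTO} N. Markin, E. K. Thomas and F. Oggier, \emph{On group violations of inequalities in five subgroups}, arXiv:1504.01359.

\bibitem{Paajanen} P. Paajanen, \emph{Finite $p$-groups, entropy vectors and the Ingleton inequality for nilpotent groups}, arXiv:1308.2069.

\bibitem{Pestov} V. G. Pestov, \emph{Hyperlinear and sofic groups: a brief guide}, Bull. Symbolic Logic 14 (2008), 449--480.

\bibitem{Rado} R. Rado, \emph{Note on independence functions}, Proc. London Math. Soc. (3) 7 (1957), 300--320.

\bibitem{Suzuki} M. Suzuki, \emph{On a class of doubly transitive groups}, Ann. of Math. 75 (1962), 105--145.

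\bibitem{Thompson} J. G. Thompson, \emph{Nonsolvable finite groups all of whose local subgroups are solvable}, Bull. Amer. Math. Soc. 74 (1968), 383--437.

\end{thebibliography}

\end{document}
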